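# How Tightly Can Probabilistic Robust Accuracy Be Bounded in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic robustness asks a classifier to keep its prediction on all but a fraction $\kappa$ of the vicinity of an input. Zhang and Sun bounded the best achievable probabilistic robust accuracy and used their bound to estimate how much trained networks can still improve. Such an estimate needs a tight bound. We determine how tight any efficiently computable bound can be, for two classes and the uniform $L^\infty$ vicinity. The error certified at tolerance $\kappa$ is compared with the optimal error at a looser tolerance $\kappa'<1/2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the threshold for the factor between them is exactly
$$\frac{\kappa'(1-\kappa)}{\kappa'-\kappa}.$$
A linear program attains every larger factor. Every smaller factor is NP-hard, even on data that can be classified with perfect deterministic robustness at 99% of the radius. We also prove that, at any fixed tolerance in $(0,1/2)$, it is NP-hard to tell whether the optimal accuracy is almost $1$ or almost $1/2$.

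## 1 Introduction

Small changes to an input can alter the prediction of a neural network [4]. Deterministic robustness rules out every such change within a vicinity, usually at a large cost in accuracy. Probabilistic robustness [3] lowers this cost by tolerating changed predictions on a fraction $\kappa$ of the vicinity.

Under either notion, some error is forced by the data. Knowing this irreducible error tells us whether better training can help. For deterministic robustness with two classes, it can be computed exactly on a finite data set [5, 6]. For probabilistic robustness, Zhang and Sun [1] pose the problem of minimising the error over all classifiers. They bound the optimum through deterministic robustness in a smaller vicinity, and they compare trained networks with that bound.

A gap in this comparison may come from the network or from the bound. Can the bound be replaced by an efficiently computable one that is always nearly tight? If not, how much does it help to relax the tolerance?

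In this work, we answer both questions for two classes and the $L^\infty$ vicinity used in the experiments of [1]. We first find the exact approximation threshold for every pair of tolerances $0<\kappa\le\kappa'<1/2$ (Theorem 3.2). The main contribution is its lower bound, which encodes a hypergraph in a family of equal cubes with no loss in the constant. The matching algorithm is a short threshold rounding. We then show that efficient bounds must also make large absolute errors: near-perfect optimal accuracy cannot be told from that of a constant classifier (Theorem 3.7). The classifier is unrestricted throughout, so the difficulty comes from the robustness criterion itself.

## 2 Preliminary and Problem Definition

We recall the two robustness criteria and the existing bound, and then define what it means for a bound to be tight.

### 2.1 Robustness in Classification

Let $D$ be a distribution on $\mathbb R^n\times\{-1,+1\}$, and let $h:\mathbb R^n\to\{-1,+1\}$ be measurable. The vicinity of $x$ is the cube $C_x=x+[-\epsilon,\epsilon]^n$. By scaling, we take $\epsilon=1/2$. We write $P_x$ for the uniform distribution on $C_x$, and $P_xg=\int_{C_x}g$.

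The deterministic robust accuracy of $h$ is the probability that $h=y$ throughout $C_x$. Following [1], its probabilistic robust accuracy is
$$\Upsilon^+_{\rm prob}(D,h,\kappa)=\Pr_{(x,y)\sim D}\big[\,h(x)=y\ \text{ and }\ P_x\{z:h(z)\ne h(x)\}\le\kappa\,\big].$$
The irreducible error is
$$\mathcal E_\kappa(D)=1-\sup_h\Upsilon^+_{\rm prob}(D,h,\kappa).$$

### 2.2 An Upper Bound from Deterministic Robustness

The bound of [1] on $1-\mathcal E_\kappa(D)$ is the optimal deterministic robust accuracy at radius
$$\epsilon\big(1-(2\kappa)^{1/n}\big)\ \le\ \frac{\epsilon}{n}\ln\frac1{2\kappa}.\tag{1}$$
For finitely supported $D$, this accuracy is the maximum weight of an independent set in the bipartite graph that joins oppositely labelled points whose smaller vicinities meet. It is therefore computable in polynomial time. We use this bound only for comparison.

### 2.3 Problem Definition

An input is a finitely supported distribution $D$, listed with rational points and weights. The dimension is part of the input. The tolerances $0<\kappa\le\kappa'<1/2$ are fixed rationals.

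**Definition 2.1.** For $\alpha\ge1$, an *$\alpha$-tight bound* for $(\kappa,\kappa')$ is an algorithm that, on every $D$, outputs with probability at least $2/3$ a number $B$ satisfying
$$\mathcal E_{\kappa'}(D)/\alpha\ \le\ B\ \le\ \mathcal E_\kappa(D).$$

The right inequality makes $1-B$ a valid upper bound on accuracy at tolerance $\kappa$. The left one says that some classifier has error at most $\alpha B$ at tolerance $\kappa'$. Our problem is to find the infimum of the factors $\alpha$ attainable in polynomial time.

## 3 Method

We first restate the error in terms of soft classifiers and give the threshold. We then prove the lower bound in two steps and describe the matching algorithm. Finally, we turn to absolute error.

### 3.1 Error Modelling and the Threshold

A *soft classifier* is a measurable $f:\mathbb R^n\to[0,1]$, read as the probability of predicting $+1$. Put $f_{-1}=f$ and $f_{+1}=1-f$. The *cost* of an example $(x,y)$ is $P_xf_y$.

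**Lemma 3.1.** *For finitely supported $D$ and $\kappa<1/2$,*
$$\mathcal E_\kappa(D)=\min_f\Pr_{(x,y)\sim D}[P_xf_y>\kappa].\tag{2}$$

*Proof.* Given $h$, take $f=\mathbf 1_{h=+1}$. Every example counted in $\Upsilon^+_{\rm prob}$ then has cost at most $\kappa$.

Conversely, the cubes divide their union into finitely many cells. Given $f$, let $h=+1$ on a subset of volume $\int_Af$ of each cell $A$, and let $h=-1$ elsewhere. This preserves all costs. Now set $h(x)=y$ at every example of cost at most $\kappa$, which changes $h$ on a null set. No conflict arises, because the costs of $(x,+1)$ and $(x,-1)$ sum to $1$. ∎

Define
$$\theta=1-\frac{\kappa}{\kappa'},\qquad \rho=\frac{1-\kappa}{\theta}=\frac{\kappa'(1-\kappa)}{\kappa'-\kappa},$$
with $\rho=\infty$ when $\kappa'=\kappa$. Note that $\rho>1$.

**Theorem 3.2.** *Let $0<\kappa\le\kappa'<1/2$.*

*(a) For every $1\le\alpha<\rho$ and $\tau\in(0,1)$, there is a constant $c>0$ for which it is NP-hard to distinguish*
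$$\mathcal E_\kappa(D)\le c\qquad\text{from}\qquad\mathcal E_{\kappa'}(D)>\alpha c.$$
*This holds even if $D$ admits deterministic robust accuracy $1$ at radius $(1-\tau)\epsilon$. Hence no polynomial-time $\alpha$-tight bound exists unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(b) For every $\alpha>\rho$, there is a polynomial-time $\alpha$-tight bound.*

Part (a) is proved in Sections 3.2 and 3.3, and part (b) in Section 3.4.

### 3.2 Encoding a Hypergraph with Vicinities

We reduce from the following problem. Here $\mu$ and $\nu$ are the probability measures given by the normalised weights of the vertices and edges.

**Theorem 3.3** (Guruswami and Lee [10]). *For all integers $q,Q\ge2$ and all $\delta>0$, there is a constant $\lambda>0$ for which the following cases are NP-hard to distinguish, given a $qQ$-uniform hypergraph $(V,E)$.*

- *Yes: there is a colouring $V\to\mathbb Z_q$ under which every edge has at least $Q-1$ vertices of each colour.*
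- *No: every $S\subseteq V$ with $\mu(S)\ge\delta$ satisfies $\nu\{e:e\subseteq S\}\ge\lambda$.*

We may take $\delta$ and $\lambda$ rational. Put $k=qQ$, order $V$ linearly, and fix a rational $\beta$ with
$$\frac{\kappa'}{1-\kappa'}<\beta<1.\tag{3}$$

Say that coordinate $v$ *fires* at a point $z$ if $z_v>1/2$. If $x\in[0,1]^V$ and $z\sim P_x$, the coordinates fire independently, with probabilities $x_v$. The *leader* of $z$ is its first firing coordinate, if there is one.

We use three kinds of points in $[0,1]^V$. Below, $e=\{v_1<\dots<v_k\}$ is an edge, and unspecified coordinates are $0$.

- The *vertex point* $\mathbf 1_v$ equals $1$ at $v$.
- The *edge point* $b^e$ equals $\beta/(k-(j-1)\beta)$ at $v_j$, for $j=1,\dots,k$.
- The *link point* $b^{e,j}$ equals $1$ at $v_j$ and agrees with $b^e$ at $v_{j+1},\dots,v_k$.

**Lemma 3.4.** *Up to null sets, the following hold.*

1. *The leader is $v$ throughout the cube of $\mathbf 1_v$, and $v_j$ throughout the cube of $b^{e,j}$.*
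2. *The part $A_{e,j}$ of the cube of $b^e$ with leader $v_j$ has volume $\beta/k$ and lies inside the cube of $b^{e,j}$. The rest of the cube of $b^e$, outside these $k$ parts, has no leader.*
3. *The cubes of $b^{e,j}$ and $\mathbf 1_{v_j}$ intersect in volume at least $1-\beta$.*

*Proof.* Part 1 follows from the firing probabilities. A telescoping product gives
$$\prod_{l\le j}(1-b^e_{v_l})=1-j\beta/k.$$
So $A_{e,j}$ has volume $\beta/k$. On this set, the coordinates before $v_j$ lie in $[-\frac12,\frac12]$ and coordinate $v_j$ lies in $[\frac12,\frac32]$. The later coordinates have the same ranges as in the cube of $b^{e,j}$. This proves part 2. The volume in part 3 is $\prod_{l>j}(1-b^e_{v_l})\ge1-\beta$. ∎

Let $\pi$ be the following distribution on points. With probability $1-\delta$, it returns $\mathbf 1_v$ with $v\sim\mu$. With probability $\delta$, it returns $b^{e,j}$ with $e\sim\nu$ and $j$ uniform. For measurable $g:\mathbb R^V\to[0,1]$, the quantity
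$$d_g(x)=P_x\,|g-P_xg|$$
measures how far $g$ is from constant on $C_x$.

**Lemma 3.5.** *There is a constant $\Gamma=\Gamma(\kappa',\beta,k,\delta,\lambda)$ such that, in the No case, every $g$ satisfies*
$$\Pr_{x\sim\pi}[P_xg\ge1-\kappa']\ \le\ 2\delta+\frac1\lambda\Pr_{e\sim\nu}[P_{b^e}g>\kappa']+\Gamma\,\mathbb E_{x\sim\pi}\,d_g(x).\tag{4}$$

*Proof.* By (3), we can fix $\omega>0$ with
$$\beta(1-\kappa')-\frac{2\omega}{1-\beta}-k\omega>\kappa'.$$
Let $\Delta=\mathbb E_\pi d_g$ and
$$S=\{v:\ P_{\mathbf 1_v}g\ge1-\kappa'\ \text{ and }\ d_g(\mathbf 1_v)\le\omega\}.$$
By Markov's inequality, the left side of (4) is at most $\delta+\Delta/\omega+\mu(S)$. In the No case,
$$\mu(S)\le\delta+\nu\{e:e\subseteq S\}/\lambda.$$

Consider an edge $e\subseteq S$ with $d_g(b^{e,j})\le\omega$ for all $j$. For any two points, integrating the triangle inequality gives
$$\operatorname{vol}(C_x\cap C_{x'})\,|P_xg-P_{x'}g|\le d_g(x)+d_g(x').$$
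Lemma 3.4(3) therefore yields $P_{b^{e,j}}g\ge1-\kappa'-2\omega/(1-\beta)$. By Lemma 3.4(2),
$$P_{b^e}g\ \ge\ \sum_{j}\int_{A_{e,j}}g\ \ge\ \sum_{j}\Big(\frac\beta kP_{b^{e,j}}g-\omega\Big)\ >\ \kappa'.$$

The edges with $d_g(b^{e,j})>\omega$ for some $j$ have measure at most $k\Delta/(\delta\omega)$, again by Markov's inequality. Thus
$$\nu\{e:e\subseteq S\}\le\Pr_e[P_{b^e}g>\kappa']+\frac{k\Delta}{\delta\omega}.$$
Combining these bounds gives (4) with $\Gamma=1/\omega+k/(\lambda\delta\omega)$. ∎

Intuitively, the link points carry the value of a vertex into every edge that contains it, provided that $g$ is nearly constant on their cubes. An arbitrary classifier need not be nearly constant anywhere. The next step forces this property on its conditional averages.

### 3.3 Hardness from Independent Blocks

*Proof of Theorem 3.2(a).*

**Parameters.** Choose a rational $\phi\in(1/\rho,1/\alpha)$ and an integer $q\ge2$ with $\phi q$ integral. Since
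$$1-\frac1\rho=\frac{\kappa(1-\kappa')}{\kappa'(1-\kappa)},$$
we have $\frac{\kappa'}{1-\kappa'}(1-\kappa)(1-\phi)<\kappa$. We can therefore choose $\beta$ satisfying (3), and then $Q$ large, so that
$$\beta(1-\kappa)\Big(1-\phi+\frac\phi Q\Big)\le\kappa,\qquad\frac{\beta}{k(1-\beta)}<\tau.\tag{5}$$
Choose $\delta$ with $1-3\delta>\alpha\phi$. Take $\lambda$ from Theorem 3.3 and $\Gamma$ from Lemma 3.5. Fix an integer $t\ge(\Gamma/\delta)^2$, and put $w=\lambda/(1+\lambda)$ and $c=w\phi$.

**The distribution.** A point has $t$ blocks, $x=(x_1,\dots,x_t)\in(\mathbb R^V)^t$.

- With probability $w$, the label is $+1$ and the blocks are drawn independently from $\pi$.
- With probability $1-w$, the label is $-1$. A uniformly chosen block is $b^e$ with $e\sim\nu$, and the other blocks are drawn independently from $\pi$.

Since $t$ is constant, $D$ can be listed in polynomial time.

Every block of a positive point has a coordinate equal to $1$. By (5), every coordinate in the edge block of a negative point is below $\tau$. Oppositely labelled points are thus more than $1-\tau=2(1-\tau)\epsilon$ apart in $L^\infty$. This gives deterministic robust accuracy $1$ at radius $(1-\tau)\epsilon$.

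**Yes case.** If every block of $z$ has a leader, define the colour of $z$ as the sum in $\mathbb Z_q$ of the colours of its $t$ leaders. By Lemma 3.4(1), this colour is constant almost everywhere on each positive cube. Let $T$ consist of the $\phi q$ colours that carry the least positive weight. Their total weight is at most $w\phi$.

Set $f(z)=1-\kappa$ if $z$ has a colour outside $T$, and $f(z)=0$ otherwise. Each positive point with colour outside $T$ has cost exactly $\kappa$.

On a negative cube, the blocks other than the edge block contribute a fixed residue. At least $\phi q(Q-1)$ of the $k$ vertices of the edge bring the total into $T$. By Lemma 3.4(2) and (5), the cost is at most
$$(1-\kappa)\,\beta\,(1-\phi+\phi/Q)\le\kappa.$$
Hence $\mathcal E_\kappa(D)\le w\phi=c$.

**No case.** Fix any soft classifier $f$. For a block index $i$ and values $x_{-i}$ of the other blocks, define
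$$g_{i,x_{-i}}(z_i)=\mathbb E\,f(z_i,Z_{-i}),$$
where the $Z_l\sim P_{x_l}$, $l\ne i$, are independent. This function does not depend on $x_i$, and $P_{x_i}g_{i,x_{-i}}=P_xf$ for every $x_i$.

Fix $x$ and let $Z\sim P_x$. The variable $g_{i,x_{-i}}(Z_i)-P_xf$ is the orthogonal projection of $f(Z)$ onto the mean-zero functions of $Z_i$. These $t$ subspaces are mutually orthogonal, so
$$\sum_{i=1}^t d_{g_{i,x_{-i}}}(x_i)^2\ \le\ \sum_{i=1}^t\operatorname{Var}g_{i,x_{-i}}(Z_i)\ \le\ \operatorname{Var}f(Z)\ \le\ 1.$$
The average of $d_{g_{i,x_{-i}}}(x_i)$ over $i$ is therefore at most $t^{-1/2}$.

Let $a_+$ be the fraction of the positive weight with cost at most $\kappa'$. Let $a_-$ be the fraction of the negative weight with cost above $\kappa'$. Apply (4) to $g_{i,x_{-i}}$, and average over uniform $i$ and $x_{-i}\sim\pi^{t-1}$. This gives
$$a_+\le2\delta+a_-/\lambda+\Gamma t^{-1/2}\le3\delta+a_-/\lambda.$$
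Since $w/\lambda=1-w$, the error of $f$ is
$$w(1-a_+)+(1-w)a_-\ \ge\ w(1-3\delta)\ >\ \alpha c.$$

An $\alpha$-tight bound would output $B\le c$ in the Yes case and $B>c$ in the No case, which proves the last assertion. ∎

### 3.4 A Bound That Meets the Threshold

Let the examples have weights $w_i$, labels $y_i$ and vicinity distributions $P_i$, for $i=1,\dots,m$. Define
$$B_\kappa=\inf\Big\{\sum_iw_is_i:\ 0\le f\le1,\ \ s_i\ge0,\ \ P_i\big(f_{y_i}-(1-\kappa)s_i\big)_+\le\kappa\ \text{ for all }i\Big\}.\tag{6}$$
The variable $s_i$ is a fractional decision to give up example $i$. The rounding below is of the kind used for density deletion in [13].

**Lemma 3.6.** *Let $\kappa<\kappa'$. For arbitrary probability measures $P_i$, with errors defined by (2),*
$$\mathcal E_{\kappa'}/\rho\ \le\ B_\kappa\ \le\ \mathcal E_\kappa.$$

*Proof.* Given $f$, set $s_i=1$ if example $i$ has cost above $\kappa$, and $s_i=0$ otherwise. This is feasible, which proves the right inequality.

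Now take any feasible $(f,s)$. Draw $a$ uniformly from $[0,\theta]$, and let $f'$ be $(f-a)/(1-\theta)$ clipped to $[0,1]$. With $a_{-1}=a$ and $a_{+1}=\theta-a$, both labels satisfy
$$f'_y\le\frac{(f_y-a_y)_+}{1-\theta}.$$
If $a_{y_i}\ge(1-\kappa)s_i$, the cost of example $i$ under $f'$ is at most $\kappa/(1-\theta)=\kappa'$. This condition fails with probability at most $(1-\kappa)s_i/\theta=\rho s_i$. Averaging over $a$ gives $\mathcal E_{\kappa'}\le\rho\sum_iw_is_i$. ∎

The cubes may form exponentially many cells. Appendix A.1 reduces (6) to a linear program of polynomial size by sampling, which completes Theorem 3.2(b). Program (6) does not involve $\kappa'$, so a single relaxation has the optimal factor for every $\kappa'$.

### 3.5 Near-Perfect Accuracy versus Trivial Accuracy

The constant $c$ in Theorem 3.2 is small. A second reduction gives a large absolute gap.

**Theorem 3.7.** *Suppose that $\theta<\frac18\sqrt{1-2\kappa'}$. For every sufficiently small $\delta>0$, and two equally likely classes, it is NP-hard to distinguish*
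$$\mathcal E_\kappa(D)\le\frac{4\theta}{\sqrt{1-2\kappa'}}+\delta\qquad\text{from}\qquad\mathcal E_{\kappa'}(D)\ge\frac12-\delta.$$
*In particular, for every $\kappa\in(0,1/2)$, it is NP-hard to distinguish optimal accuracy at least $1-\delta$ from optimal accuracy at most $1/2+\delta$.*

The theorem follows from the next lemma, which is proved in Appendices A.2 and A.3.

**Lemma 3.8.** *Let $k=2^s-1\ge3$, and let $\eta\in(0,1)$ be rational. Put $p_0=(1-\eta)^k$, $p_1=k\eta(1-\eta)^{k-1}$ and $p=p_0+p_1$. Suppose that*
$$\frac p2>\kappa'\qquad\text{and}\qquad\frac p2-\frac{p_1}{2k}\le\kappa.\tag{7}$$
*Then, for every small $\delta>0$ and two equally likely classes, it is NP-hard to distinguish $\mathcal E_\kappa(D)\le\frac1{k+1}+\delta$ from $\mathcal E_{\kappa'}(D)\ge\frac12-\delta$.*

*Proof of Theorem 3.7.* Put $u=\sqrt{1-2\kappa'}$. If $\theta>0$, take the largest $k=2^s-1$ with $k\theta<u/2$. Then $k\ge3$. Also $(2k+1)\theta\ge u/2$, so $1/(k+1)\le4\theta/u$. If $\theta=0$, take $k$ with $1/(k+1)\le\delta/2$.

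The number $p$ is the probability of at most one success in $k$ independent trials with success probability $\eta$. It decreases strictly from $1$ to $0$ as $\eta$ grows. At the value of $\eta$ where $p=2\kappa'$, a union bound gives $u^2=1-p\le(k\eta)^2$. At that value,
$$\frac{p_1}{p}=\frac{k\eta}{1-\eta+k\eta}\ge\frac u{1+u}\ge\frac u2>k\theta,$$
and hence $p/2-p_1/(2k)<\kappa'(1-\theta)=\kappa$. A slightly smaller rational $\eta$ satisfies (7). Apply Lemma 3.8 with $\delta/2$. ∎

The linear dependence on $\theta$ cannot be improved. By Theorem 3.2(b), the two cases can be separated in polynomial time once the first threshold is below $(\frac12-\delta)\,\theta/(1-\kappa)$.

## 4 Numerical Illustration

We evaluate the theorems at $\kappa=0.1$, the default tolerance in [1]. No training is involved. Statements about efficient bounds assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

**How much does a looser tolerance help?** Theorem 3.2 gives the following thresholds.

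| $\kappa'$ | 0.1 | 0.11 | 0.15 | 0.2 | 0.3 | $\to0.5$ |
|---|---|---|---|---|---|---|
| $\rho$ | $\infty$ | 9.9 | 2.7 | 1.8 | 1.35 | 1.125 |

For fixed $\kappa'$, the threshold tends to $1$ as $\kappa\to0$. This agrees with the tractability of deterministic robustness.

**How far off must an efficient bound be?** By Theorem 3.7, every efficient valid upper bound reports at least 99.9% on some distribution whose optimal accuracy is at most 50.1%.

A large gap survives a looser tolerance. For $k=7$ and $\eta=5/14$, the two left sides in (7) are $0.1109\ldots$ and $0.0983\ldots$. Every such bound therefore reports at least 87.4% on some distribution where no classifier exceeds 50.1%, even at tolerance $0.11$.

**What does the existing bound report on the hard instances?** In both reductions, oppositely labelled points are a constant distance apart, while the radius (1) tends to zero with the dimension. For large instances, the ordinary Bayes error is therefore $0$ and the bound of Section 2.2 is 100%, in both the Yes and No cases.

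## 5 Related Work

Limits on robust accuracy that hold for every classifier have been studied through optimal transport [5, 6], conflict hypergraphs [7] and Bayes error [2]. These works concern deterministic robustness. Robey et al. [3] formulate probabilistically robust learning and train with a conditional value-at-risk relaxation. Bungert et al. [8] study existence and limits of its minimisers, and Raman et al. [9] study proper learnability. The closest work is [1], whose optimisation problem we analyse. We know of no earlier hardness result for that problem.

Known hardness results for agnostic [15] and robust [14] learning of halfspaces restrict the classifier, whereas ours do not. The closest combinatorial problem is density deletion. For it, Chandrasekaran, Chekuri and Kulkarni [13] prove logarithmic hardness without slack and give a bicriteria rounding.

Our first reduction starts from the theorem of Guruswami and Lee [10]. Adding colours across blocks is the classical way to colour a Cartesian product [18]. Appendix A.2 is a variant of Chan's direct-sum construction [11], with an invariance argument in the style of O'Donnell and Wright [12]. We include its proof because we need soundness against arbitrary product tests. The new parts are the two encodings by vicinities and the resulting sharp threshold.

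## 6 Conclusion

For two classes and the $L^\infty$ vicinity, efficient bounds on the irreducible probabilistic robust error can be improved up to the factor $\kappa'(1-\kappa)/(\kappa'-\kappa)$, and no further unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Without slack in the tolerance, they cannot separate near-perfect optimal accuracy from trivial accuracy. A gap between a network and an efficient upper bound therefore does not by itself show that a better classifier exists.

**Limitation.** The lower bounds are worst-case statements in growing dimension, and they do not measure the gap on any benchmark. The exact factor is established at small constant error. At error near $1/2$, we determine only the order in $\theta$. The hardness carries over to more classes, but the matching algorithm is for two. Our encoding uses the sharp boundary of the cube, so it does not determine the threshold for Gaussian vicinities.

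## Appendix A. Complete Proofs

### A.1 Proof of Theorem 3.2(b)

Let $\bar P=\frac1m\sum_iP_i$ and $\ell_i=dP_i/d\bar P\in[0,m]$. Draw $z_1,\dots,z_N$ independently from $\bar P$, and set
$$\hat P_if=\frac1N\sum_{j=1}^N\ell_i(z_j)f(z_j).$$
Only the vectors $\ell(z_j)$ are needed. They depend on which of finitely many rational intervals each coordinate falls into, so they can be sampled in polynomial time with negligible error.

The sets $\{(P_if)_i:0\le f\le1\}$ and $\{(\hat P_if)_i:0\le f\le1\}$ are convex polytopes in $\mathbb R^m$. Their support functions at $u$ are $\bar P(u\cdot\ell)_+$ and its empirical average.

On the ball $\|u\|_1\le1$, the function $(u\cdot\ell)_+$ takes values in $[0,m]$ and is $m$-Lipschitz in $u$. For a small rational $\omega>0$, take an $\omega/(4m)$-net of this ball with at most $(12m/\omega)^m$ points. By Hoeffding's inequality and a union bound, $N=O(m^3\omega^{-2}\log(m/\omega))$ samples make the support functions differ by at most $\omega$ on the whole ball, with probability at least $0.9$.

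On this event, the polytopes are within $L^\infty$ Hausdorff distance $\omega$. Taking coordinate vectors for $u$ also shows that $|\hat P_i1-1|\le\omega$. Normalising $\hat P_i$ to a probability measure thus changes each $\hat P_if$ by at most $\omega$. The errors $\hat{\mathcal E}$ of the normalised instance satisfy
$$\hat{\mathcal E}_{\kappa+2\omega}\le\mathcal E_\kappa,\qquad\mathcal E_{\kappa'}\le\hat{\mathcal E}_{\kappa'-2\omega}.$$

For this instance, (6) at tolerance $\kappa+2\omega$ is a linear program of polynomial size, with one auxiliary variable for each positive part. Output its value $B$. Lemma 3.6 gives $\mathcal E_{\kappa'}/\rho_\omega\le B\le\mathcal E_\kappa$, where $\rho_\omega$ is the threshold for $(\kappa+2\omega,\kappa'-2\omega)$. For small $\omega$, we have $\rho_\omega\le\alpha$. ∎

### A.2 Two Distributions That Product Tests Cannot Separate

A Label Cover instance is a distribution on constraints $(v,v',\psi)$. Here $v$ and $v'$ belong to disjoint vertex sets, and $\psi:[L']\to[L]$. A labelling satisfies the constraint if $\psi$ maps the label of $v'$ to the label of $v$. For every $\xi>0$, there are constants $L,L'$ for which it is NP-hard to distinguish satisfiable instances from those where every labelling satisfies at most a fraction $\xi$ of the constraints [16, 17].

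**Lemma A.1.** *Fix $k=2^s-1\ge3$ and a small $\zeta>0$. Given explicitly listed distributions $\mathcal T_{+1},\mathcal T_{-1}$ on $U^k$, with $U$ finite, it is NP-hard to distinguish the following cases.*

- *Yes: there are $\sigma_i:U\to\{\pm1\}$ such that, for both $y$,*
$$\Pr_{a\sim\mathcal T_y}\Big[\sum_i\sigma_i(a_i)=y\Big]\ge1-\frac1{k+1}-\zeta.$$
- *No: for all $\varphi_i:U\to[0,1]$, the expectations of $\prod_i\varphi_i(a_i)$ under $\mathcal T_{+1}$ and $\mathcal T_{-1}$ differ by at most $\zeta$.*

*Proof.* Index the $k$ positions by the nonzero vectors of $\mathbb F_2^s$. Let $H=\{((-1)^{u\cdot i})_i:u\in\mathbb F_2^s\}$ be the Hadamard code. It is a group of size $k+1$ under coordinatewise multiplication. A uniform word has uniform, pairwise independent coordinates. Every word except the all-ones word has sum $-1$.

Fix a rational $0<\gamma\le\zeta/k^2$. For a position $j$, define the experiment $T_j(y)$ as follows.

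1. Draw a constraint $(v,v',\psi)$ and a uniform string $X_j\in\{\pm1\}^L$.
2. Independently for each $r\in[L']$, draw a uniform word $c^r\in H$ subject to $c^r_j=X_j(\psi(r))$. Set $X_i(r)=c_i^r$ for $i\ne j$.
3. Negate each bit of each string independently with probability $\gamma$, obtaining the strings $\tilde X_i$.
4. Give $(v,-y\tilde X_j)$ to position $j$, and $(v',\tilde X_i)$ to each position $i\ne j$.

To sample $\mathcal T_y$, run all $k$ experiments $T_j(y)$ independently. Let $a_i$ be the list of items given to position $i$. Both distributions have polynomial size.

**Yes case.** For each item, read the bit indexed by the label of its vertex. Let $\sigma_i$ be the product of these bits over the list $a_i$. With probability at least $1-k^2\gamma$, no bit that is read was negated in step 3.

Without step 3, experiment $j$ produces a uniform word of $H$ whose $j$-th coordinate is multiplied by $-y$. The product over $j$ is $-y$ times a uniform word of $H$. Its sum is $y$ with probability $1-1/(k+1)$.

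**No case.** We first bound the advantage of a product test against a single experiment $T_j$. Fix the constraint, and let $F_i(X_i)$ be the $i$-th test averaged over step 3. The function $F_j$ is determined by $v$, and the other $F_i$ by $v'$.

Write $I_l(F)=\sum_{S\ni l}\hat F(S)^2$ for the Fourier influence of bit $l$. Step 3 multiplies degree-$d$ coefficients by $(1-2\gamma)^d$, so
$$\sum_lI_l(F_i)\le\max_d\,d(1-2\gamma)^{2d}\le1/\gamma.\tag{8}$$

Block $l$ consists of $X_j(l)$ and the bits $X_i(r)$ with $\psi(r)=l$. Different blocks are independent. Let $\partial_lF_i$ be $F_i$ minus its average over its own bits in block $l$.

To pass from $y=-1$ to $y=+1$, negate the arguments of $F_j$ one at a time. Step $l$ changes the expectation by
$$\pm2\,\mathbb E\Big[\partial_lF_j\prod_{i\ne j}F_i\Big],$$
where the first $l-1$ arguments of $F_j$ are already negated.

Expand the product around the values $F_i-\partial_lF_i$, and condition on all other blocks. The constant and linear terms contribute zero. Indeed, $\partial_lF_j$ has conditional mean zero, and $X_j(l)$ is independent of the block-$l$ bits of any single $X_i$. By Taylor's theorem on $[0,1]^{k-1}$, the remainder has absolute value at most
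$$\sum_{\substack{i<i'\\ i,i'\ne j}}|\partial_lF_i|\,|\partial_lF_{i'}|\le\frac k2\sum_{i\ne j}(\partial_lF_i)^2.$$
The whole string $X_j$ is also independent of each single $X_i$. The change at step $l$ is therefore at most
$$k\sum_{i\ne j}\mathbb E|\partial_lF_j|\;\mathbb E(\partial_lF_i)^2\ \le\ k\sum_{i\ne j}\ \sum_{r:\psi(r)=l}I_l(F_j)^{1/2}I_r(F_i).\tag{9}$$

Fix $i\ne j$. By (8), we can label the vertices independently so that $v$ receives $l$ with probability at least $\gamma I_l(F_j)$, and $v'$ receives $r$ with probability at least $\gamma I_r(F_i)$. The soundness of Label Cover then gives
$$\mathbb E_{(v,v',\psi)}\sum_rI_{\psi(r)}(F_j)\,I_r(F_i)\le\xi/\gamma^2.$$
Sum (9) over $l$, average over the constraint, and apply Cauchy–Schwarz with (8). The advantage against $T_j$ is at most $k^2\gamma^{-3/2}\xi^{1/2}$.

Finally, switch $y$ in the $k$ experiments one at a time. When the outputs of the other experiments are fixed, a product test remains a product test. The total advantage is at most $k^3\gamma^{-3/2}\xi^{1/2}$, which is below $\zeta$ for small $\xi$. ∎

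### A.3 Proof of Lemma 3.8

**Tags.** Let $M=2^d$ for a large constant $d$, and put $\chi=2^{\binom k2}M^{-1/2}\le1/2$. Let $\Lambda_y$ be the uniform distribution on the tuples $(r_1,\dots,r_k)\in(\mathbb F_2^d)^k$ with
$$(-1)^{r_i\cdot r_j}=y\qquad\text{for all }i<j.$$
We claim that such tuples exist, and that $\Lambda_y$ has two properties.

1. Its density relative to the uniform distribution is at most $2^{\binom k2+1}$.
2. For any $\varphi_i:\mathbb F_2^d\to[0,1]$, its expectation of $\prod_i\varphi_i(r_i)$ is within $2\chi$ of the uniform expectation.

To see this, expand $W_y=\prod_{i<j}(1+y(-1)^{r_i\cdot r_j})$. Each nonconstant term contains a factor $(-1)^{r_i\cdot r_j}$. Once the other tags are fixed, the remaining factors and tests each depend on at most one of $r_i,r_j$. The matrix $((-1)^{r\cdot r'})$ has operator norm $\sqrt M$, so this term contributes at most $M^{-1/2}$ in absolute value (Lindsey's lemma). Thus, for uniform tags,
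$$\Big|\mathbb E\,W_y\prod_i\varphi_i-\mathbb E\prod_i\varphi_i\Big|\le\chi,\qquad|\mathbb E\,W_y-1|\le\chi.$$
The density of $\Lambda_y$ is $W_y/\mathbb EW_y$, and the claim follows.

**The distribution.** Take an instance of Lemma A.1, and index coordinates by $[k]\times U\times\mathbb F_2^d$. Draw $y$ uniformly, and then draw $a\sim\mathcal T_y$ and $r\sim\Lambda_y$ independently. The example $(x,y)$ has $x$ equal to $\eta$ at the coordinates $c_i=(i,a_i,r_i)$, and to $0$ elsewhere. Under $P_x$, no coordinate fires with probability $p_0$, and exactly one fires with probability $p_1$.

**Yes case.** Define $f$ as follows.

- If no coordinate fires, put $f=1/2$.
- If only $(i,u,r_i)$ fires, predict $\sigma_i(u)$.
- If at least two fire, predict $(-1)^{r_i\cdot r_j}$ from the tags of the first two. This is always correct.

When $\sum_i\sigma_i(a_i)=y$, exactly $(k-1)/2$ positions predict wrongly. The cost is then
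$$\frac{p_0}2+p_1\frac{k-1}{2k}=\frac p2-\frac{p_1}{2k}\le\kappa.$$
Hence $\mathcal E_\kappa(D)\le1/(k+1)+\zeta$.

**No case.** Fix a soft classifier $f$. Let $R_0$ be uniform on the cube centred at the origin. Let $R_c$ be the same distribution, except that coordinate $c$ is uniform on $[\frac12,\frac12+\eta]$. Let $J_c$ be the indicator of $z_c\ge\eta-\frac12$. The integral of $f$ over the part of $C_x$ where at most one coordinate fires is
$$A=R_0\Big(f\prod_iJ_{c_i}\Big)+\eta\sum_jR_{c_j}\Big(f\prod_{i\ne j}J_{c_i}\Big).$$
Replacing each of the $k^2$ occurrences of an indicator by $1-\eta$ gives
$$G=p_0R_0f+\frac{p_1}k\sum_jR_{c_j}f.$$

One replacement changes the value by at most $|R(F\cdot(J_{c_i}-1+\eta))|$. Here $R$ is $R_0$ or $R_{c_j}$ with $j\ne i$, we have $0\le F\le1$, and neither $R$ nor $F$ depends on $r_i$. As $r_i$ varies, the $M$ functions $J_{c_i}-1+\eta$ are orthogonal in $L^2(R)$ and have norm at most $1$. By Bessel's inequality, the mean absolute change over uniform $r_i$ is at most $M^{-1/2}$. Property 1 now gives
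$$\mathbb E|A-G|\le2k^2\chi.\tag{10}$$

Put $\omega=(p/2-\kappa')/2>0$. A negative example of cost at most $\kappa'$ has $A\le\kappa'$, and a positive one has $p-A\le\kappa'$. In both cases, $y(A-p/2)\ge2\omega$. By (10), outside an event of probability at most $2k^2\chi/\omega$, every such example satisfies $y(G-p/2)\ge\omega$.

Write $G-p/2=\sum_jg_j(a_j,r_j)$, where
$$g_j=\frac1k\Big(p_0R_0f+p_1R_{c_j}f-\frac p2\Big)\in\Big[-\frac1k,\frac1k\Big].$$
Round each $g_j$ to the nearest multiple of $\omega/k$. The result $\tilde g_j$ takes at most $N=2/\omega+3$ values. The sum changes by at most $\omega/2$, so $\sum_j\tilde g_j$ has sign $y$ on the examples just described.

The event that $(\tilde g_1,\dots,\tilde g_k)$ takes a given value is a product test. By property 2, we may replace $\Lambda_y$ by the uniform distribution at a cost of $2\chi$. Averaging over the uniform tags leaves a product test in $a$. By Lemma A.1, the probabilities of this event under the two labels therefore differ by at most $\zeta+4\chi$.

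There are at most $N^k$ such events, and $y$ is uniform. The weight of the examples with cost at most $\kappa'$ is thus at most
$$\frac12+N^k(\zeta+4\chi)+\frac{2k^2\chi}{\omega}.$$
The constants $N$ and $\omega$ do not depend on $\zeta$ or $d$. Taking $\zeta\le\delta$ small and $d$ large makes this at most $1/2+\delta$. ∎
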